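# Rank Stickiness with Many Treatments: Rigidity and a Sharp Coherence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman–Sinkhorn copula determines the joint law of two potential outcomes from their marginals and one parameter, the rank stickiness $\rho$. We ask whether it can hold for every pair of arms in a dose–response experiment. For bounded continuous outcomes and a continuum of doses, it can hold at a given $\rho\in(0,1)$ if and only if the dose merely translates the outcome distribution. For regular scalar outcomes, giving each pair its own stickiness, bounded away from $0$ and $1$, adds only changes of scale. The obstruction lies in the complex zeros of the Sinkhorn partition function. For $K$ doses we find the sharp threshold. A common $\rho<1$ is feasible up to $(1+o(1))(\lambda K)^{-1/(r+1)}$ and infeasible beyond it, where $r$ is the order of the first central moment that the dose changes and $\lambda$ is explicit.

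***Keywords—*** dose response, rank stickiness, entropic optimal transport, compatibility of copulas, sensitivity analysis.

## 1 Introduction

Many programs come in several intensities. An evaluator who compares four, eight and twelve weeks of training wants a treatment effect distribution (TED) for each comparison. These distributions describe the same people, so they must come from one joint law of all the potential outcomes. An identifying assumption that is consistent for each comparison may be contradictory when imposed on all of them.

Liang (2026) identifies the TED of a binary treatment by taking the coupling of the two outcomes to be the entropic optimal transport plan, which he calls the Bregman–Sinkhorn copula. Its stickiness $\rho$ runs from independence at $\rho=0$ to rank preservation at $\rho=1$. For scalar outcomes, both endpoints extend to any number of arms. We ask whether the values in between do, and we call them *coherent* when they do.

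The compatibility of bivariate margins is a classical problem (Vorob'ev, 1962; Joe, 1997, Chapter 3). Unregularized optimal couplings are always compatible on the line and need not be in higher dimensions (Boissard et al., 2015; Li and Anantharam, 2019). Dance and Bloem-Reddy (2024) raise this as an objection to counterfactual models built from optimal transport maps, which is the closest precedent for our question. Gao et al. (2025) and Costa and Gunsilius (2026) use multi-marginal entropic transport to compute causal bounds. They regularize the whole joint law and do not require its pairs to be entropic plans. We know of no earlier characterization of when pairwise entropic plans are compatible.

We show that intermediate stickiness is rigid, even on the line. With a continuum of doses and a continuous stickiness $\rho(s,t)\in(0,1)$, coherence forces the marginals to form a location–scale family and determines $\rho(s,t)$ up to one constant (Theorem 1). For regular scalar outcomes, the first conclusion needs no continuity of the stickiness (Theorem 2). With $K$ equally spaced doses whose marginals are not all translates, the coherent common values of $\rho$ are asymptotically
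$$
\bigl(0,\;(\lambda K)^{-1/(r+1)}\bigr]\;\cup\;\{1\}
$$
(Theorem 3). An effect on the variance gives the rate $K^{-1/3}$, and an effect that first appears in the skewness gives $K^{-1/4}$. We construct a joint law below the threshold, so the constant is exact.

We use the following notation. The set $\mathcal Y\subset\mathbb R^d$ is compact, $\mu_t$ is the law on $\mathcal Y$ of the outcome $Y_t$ at dose $t\in[0,1]$, and $D_K=\{1/K,2/K,\dots,1\}$. We parametrize stickiness by $\theta=\rho/(1-\rho)$, the reciprocal of Liang's $\epsilon(\rho)$. We write $z\cdot w=\sum_i z_iw_i$ on $\mathbb C^d$, $(f\otimes g)(x,y)=f(x)g(y)$, and $\pi(h)=\int h\,d\pi$. An entire function $L$ *divides* $A$ if $A/L$ is entire.

## 2 Coherence and the Partition Function

### 2.1 Coherent Stickiness

For laws $\mu,\nu$ on $\mathcal Y$ and $\theta\in(0,\infty)$, let $\pi_\theta(\mu,\nu)$ be the coupling that minimizes $\mathsf{KL}(\pi\mid\mu\otimes\nu)-\theta\int x\cdot y\,d\pi$. It is the only coupling whose density is $e^{\theta x\cdot y}$ times a positive function of $x$ and a positive function of $y$, and these factors are unique up to a constant (Nutz, 2021). We write
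$$
\frac{d\pi_\theta}{d(\mu\otimes\nu)}=\frac{e^{\theta x\cdot y}\beta(y)}{L(x)},\qquad
L(z)=\int e^{\theta z\cdot y}\beta(y)\,d\nu(y),\qquad
\frac1{\beta(y)}=\int\frac{e^{\theta x\cdot y}}{L(x)}\,d\mu(x), \tag{1}
$$
normalized by $L(0)=1$. The *partition function* $L$ is entire and of exponential type. We denote it by $L_{s,t,\theta}$ when $(\mu,\nu)=(\mu_s,\mu_t)$.

Uniqueness has three standard consequences.

- **Equivariance.** If $(X,Y)$ has parameter $\theta$ and $\sigma,\sigma'>0$, then $(b+\sigma X,\,b'+\sigma'Y)$ has parameter $\theta/(\sigma\sigma')$.
- **Symmetry.** If $\mu=\nu$, the density is $a(x)a(y)e^{\theta x\cdot y}$, where $a$ is a constant multiple of $1/L$.
- **Continuity.** The plan (weakly) and the functions $\beta$ and $L$ (locally uniformly) are continuous in $(\mu,\nu,\theta)$. Indeed, (1) makes $\log\beta$ and $\log L$ Lipschitz on $\mathbb R^d$ with constant $\theta\max_{\mathcal Y}|y|$, so the Arzelà–Ascoli theorem applies.

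**Definition 1 (Coherence).** A symmetric assignment $\theta(s,t)\in(0,\infty)$ is *coherent on* $D\subset[0,1]$ if some process $(Y_t)_{t\in D}$ satisfies $(Y_s,Y_t)\sim\pi_{\theta(s,t)}(\mu_s,\mu_t)$ for all distinct $s,t\in D$.

No Markov property or regularity of paths is required.

Normal marginals, though unbounded, show quickly that coherence can fail. Their plan is normal, with correlation $c$ solving $c/(1-c^2)=\theta\sigma\sigma'$ (Janati et al., 2020). Take three arms with standard deviations $1,1,5$ and a common $\theta$. Let $c$ be the correlation of the first two and $c'$ their correlation with the third. Positive semidefiniteness requires $1-c\le2(1-c'^2)$, that is, $c/(1+c)\le 2c'/5$. This fails when $c\ge2/3$, hence for all $\rho\in[6/11,1)$.

### 2.2 Zeros of the Partition Function

**Assumption 1.** The map $t\mapsto\mu_t$ is weakly continuous. The support of each $\mu_t$ has positive Lebesgue measure, or $d=1$ and the support is infinite.

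An entire function that vanishes on such a support vanishes identically. The next result shows that many similar arms constrain every other arm.

**Proposition 1 (Divisibility).** *Let Assumption 1 hold, and fix $s,t\in[0,1]$ and $\theta_0,\theta\in(0,\infty)$. Suppose that, for infinitely many $n$, some assignment $\theta_n$ is coherent on $n+1$ distinct doses $s^n_1,\dots,s^n_n,t^n$, and that uniformly in $i\ne j$,*
$$
s_i^n\to s,\qquad t^n\to t,\qquad \theta_n(s_i^n,s_j^n)\to\theta_0,\qquad\theta_n(s_i^n,t^n)\to\theta .
$$
*Then $L_{s,t,\theta}$ divides $L_{s,s,\theta_0}$.*

The proof combines the averaging argument familiar from exchangeability with the space of entire functions of Bargmann (1961). Positive definiteness of the Gibbs kernel is also central to Feydy et al. (2019).

*Proof.* Write $\pi^0=\pi_{\theta_0}(\mu_s,\mu_s)$ and $\pi=\pi_\theta(\mu_s,\mu_t)$, with partition functions $A$ and $L$. For real continuous $f,g$, apply the Cauchy–Schwarz inequality to $n^{-1}\sum_if(Y_{s^n_i})$ and $g(Y_{t^n})$. By continuity of the plans, the limit is
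$$
\pi(f\otimes g)^2\le\pi^0(f\otimes f)\,\mu_t(g^2). \tag{2}
$$
Expanding the exponential in the symmetric density of $\pi^0$ over multi-indices $\alpha$ gives
$$
\pi^0(f\otimes f)=\sum_\alpha \hat f_\alpha^{\,2},\qquad \hat f_\alpha=\bigl(\theta_0^{|\alpha|}/\alpha!\bigr)^{1/2}\int f(x)\,x^\alpha a(x)\,d\mu_s(x).
$$
Fix $g$. By (2), $\hat f\mapsto\pi(f\otimes g)$ is a well-defined bounded functional on a subspace of $\ell^2$. It is therefore represented by some $c\in\ell^2$, and
$$
\pi(f\otimes g)=\int fFa\,d\mu_s,\qquad F(z)=\sum_\alpha c_\alpha\bigl(\theta_0^{|\alpha|}/\alpha!\bigr)^{1/2}z^\alpha .
$$
The series converges locally uniformly by Cauchy–Schwarz, so $F$ is entire.

By (1) we also have $\pi(f\otimes g)=\int f\,(N_g/L)\,d\mu_s$, where $N_g(z)=\int g(y)e^{\theta z\cdot y}\beta(y)\,d\mu_t(y)$. Since $a$ is proportional to $1/A$, the function $AN_g$ is a constant multiple of $FL$ on the support of $\mu_s$, and hence on $\mathbb C^d$. So $L$ divides $AN_g$. By linearity this also holds for complex $g$.

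Given $z_0\in\mathbb C^d$, take $g(y)=e^{-\theta z_0\cdot y}$. Then $N_g(z_0)=1$, so $A/L$ is holomorphic near $z_0$. ∎

**Proposition 2 (Zeros determine shape).** *If $L_{s,t,\theta}/L_{s,t',\theta'}$ is entire and has no zeros, then the laws of $\theta Y_t$ and $\theta'Y_{t'}$ are translates.*

*Proof.* Write the ratio as $e^h$, with $h$ entire and real on $\mathbb R^d$. On each complex line through $0$, the two partition functions have exponential type and the same zeros. By Hadamard's factorization theorem, $h$ is affine on that line. Its homogeneous parts of degree at least two therefore vanish, and the normalization gives $h(z)=b\cdot z$ with $b\in\mathbb R^d$.

Now $L_{s,t,\theta}$ is the Laplace transform of the image $m$ of $\beta\mu_t$ under $y\mapsto\theta y$. By uniqueness of Laplace transforms, $m$ is the translate by $b$ of the corresponding measure for $(t',\theta')$. The conditional law of $\theta Y_t$ given $Y_s=x$ is proportional to $e^{x\cdot y}m(dy)$. These conditional laws are thus translated by $b$ for every $x$, and integrating over $\mu_s$ finishes the proof. ∎

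## 3 Rigidity

Let $\sigma_t^2=\mathbb E|Y_t-\mathbb EY_t|^2$. We call $(\mu_t)$ a *location family* if the law of $Y_t-\mathbb EY_t$ does not depend on $t$. We call it a *location–scale family* if the law of $(Y_t-\mathbb EY_t)/\sigma_t$ does not.

### 3.1 Continuous Stickiness

**Theorem 1 (Rigidity).** *Let Assumption 1 hold, and let $\theta:[0,1]^2\to(0,\infty)$ be symmetric and continuous. Then $\theta$ is coherent on $[0,1]$ if and only if $(\mu_t)$ is a location–scale family and $\theta(s,t)\sigma_s\sigma_t$ is constant. In particular, a common $\rho\in(0,1)$ is coherent if and only if $(\mu_t)$ is a location family.*

*Proof.* Suppose $\theta$ is coherent. Fix $s$, and put $L_t=L_{s,t,\theta(s,t)}$ and $A=L_s$. By Proposition 1, every $L_t$ divides $A$. This is the only use of coherence.

Restrict these functions to a complex line through $0$. Since $A(0)=1$, the zeros of $A$ on the line are isolated. Around one of them, draw a circle whose closed disc contains no other. No $L_t$ vanishes in this disc except possibly at its center, and $L_t$ is continuous in $t$. By the argument principle, the order of $L_t$ at the center is continuous in $t$. It therefore equals its value at $t=s$, which is the order of $A$.

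Thus $A/L_t$ has no zero on any such line, and so none in $\mathbb C^d$. By Proposition 2, the laws of $\theta(s,t)Y_t$ and $\theta(s,s)Y_s$ are translates. So the family is location–scale, and $\theta(s,t)\sigma_s\sigma_t=\theta(s,s)\sigma_s^2$. The left side is symmetric in $(s,t)$ and the right side is free of $t$, so both are constant.

For the converse, equivariance reduces us to $\mu_t\equiv\mu$ and constant $\theta$. With $a$ from the symmetric density, put
$$
k(x,w)=a(x)e^{\sqrt\theta\,x\cdot w-\theta|x|^2/2},\qquad m(w)=\int k(x,w)\,d\mu(x).
$$
For the standard normal law $\mathcal N$ on $\mathbb R^d$,
$$
\int k(x,w)k(y,w)\,d\mathcal N(w)=a(x)a(y)e^{\theta x\cdot y}.
$$
In particular, $m^2\mathcal N$ is a probability measure. Draw $W$ from it. Given $W$, draw the $Y_t$ independently from $k(\cdot,W)\mu/m(W)$. Each pair then has law $\pi_\theta(\mu,\mu)$. ∎

**Remark.** Some condition on the supports is necessary. Every positive $2\times2$ table with odds ratio above one has the form (1). A one-factor probit model therefore gives coherent pair-specific stickiness for binary outcomes with varying success probabilities.

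### 3.2 Arbitrary Pair-Specific Stickiness

From now on outcomes are scalar. Let $Q_t$ be the quantile function of $\mu_t$, and let $q_t=Q_t'$.

**Assumption 2.** The functions $Q_t(u)$, $Q_t'(u)$ and $Q_t''(u)$ are continuous in $(t,u)\in[0,1]^2$, and $q_t(u)>0$.

This implies Assumption 1. We now let the analyst choose all $\binom K2$ parameters freely within a fixed range.

**Theorem 2 (Rigidity without continuity).** *Let Assumption 2 hold, and suppose $(\mu_t)$ is not a location–scale family. For every compact interval $J\subset(0,\infty)$ and all sufficiently large $K$, no assignment with values in $J$ is coherent on $D_K$.*

Ramsey's theorem supplies the hypothesis of Proposition 1. The far zeros of the partition functions lie close to arithmetic progressions, and this leaves only finitely many possible shapes. The details are in Appendix A.1.

## 4 The Coherence Threshold

We return to a common stickiness. Throughout this section, Assumption 2 holds and $(\mu_t)$ is not a location family.

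### 4.1 The Threshold

We work in dose–rank coordinates $(t,u)\in\Omega=[0,1]^2$, with the inner product of $L^2(\Omega)$. Put $\bar f(t,u)=f(t,u)-\int_0^1f(t,v)\,dv$, and call $f$ *centered* if $f=\bar f$. Define the centered outcome and its moments by
$$
x(t,u)=Q_t(u)-\mathbb EY_t,\qquad m_k(t)=\int_0^1x(t,u)^k\,du .
$$
Let $r\ge2$ be the least order for which $m_r$ is not constant. It exists because moments determine a compactly supported law.

Let $V=\operatorname{span}\{\overline{x},\overline{x^2},\dots,\overline{x^r}\}$. Let $\xi$ and $\zeta$ be the orthogonal projections onto $V^\perp$ of
$$
m_r\,x\qquad\text{and}\qquad\overline{x^{r+1}}-(r+1)\,m_r\,x,
$$
respectively. They are continuous and centered.

They are also linearly independent. A linear relation between them would give, for each $t$, a polynomial identity in $x$ on an interval. The coefficient of $x^{r+1}$ eliminates $\zeta$. The coefficient of $x$ then eliminates $\xi$, because $m_r$ is not constant.

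It follows that
$$
\frac{\zeta\otimes\zeta}{(r+1)!}-\frac{\xi\otimes\xi}{(r-1)!}=\chi\otimes\chi-\eta\otimes\eta \tag{3}
$$
for nonzero orthogonal $\chi,\eta\in\operatorname{span}\{\xi,\zeta\}$. Set $\lambda=\|\eta\|_2^2>0$. Solving the two-dimensional eigenvalue problem gives
$$
\lambda=\tfrac12\Bigl(c_1-c_2+\sqrt{(c_1+c_2)^2-4c_3}\Bigr),
$$
where
$$
c_1=\frac{\|\xi\|_2^2}{(r-1)!},\qquad c_2=\frac{\|\zeta\|_2^2}{(r+1)!},\qquad c_3=\frac{\langle\xi,\zeta\rangle^2}{(r-1)!\,(r+1)!}.
$$
Thus $\lambda$ depends only on the central moments of order at most $2r+2$.

**Theorem 3 (Sharp threshold).** *Let $\rho_K=(\lambda K)^{-1/(r+1)}$. For each $\delta\in(0,1)$ and all sufficiently large $K$:*

*(i) every common stickiness $\rho\in(0,(1-\delta)\rho_K]$ is coherent on $D_K$;*

*(ii) no common stickiness $\rho\in[(1+\delta)\rho_K,1)$ is coherent on $D_K$.*

The value $\rho=1$ is always coherent, through $Y_t=Q_t(U)$ with one uniform rank $U$. By (ii), it is an isolated point of the coherent set. The proof of the theorem requires an analysis at each endpoint.

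### 4.2 Near Rank Preservation

**Proposition 3 (Obstruction near $\rho=1$).** *Fix $k$. Suppose that common parameters $\theta_n\to\infty$ are coherent on $k$ distinct doses $t_1^n,\dots,t_k^n$, and that $t_i^n\to t_i$. Then, for every $u\in[0,1]$,*
$$
\Bigl(\sum_{i=1}^kq_{t_i}(u)\Bigr)^2\ge(k-1)\sum_{i=1}^kq_{t_i}(u)^2. \tag{4}
$$

For three arms, (4) says that the numbers $q_{t_i}(u)^{1/2}$ satisfy the triangle inequality. A violation at a single quantile excludes every $\rho<1$ close enough to $1$.

### 4.3 Near Independence

For a kernel $H$ on $\Omega\times\Omega$, define
$$
\|H\|_*=\inf\Bigl\{\sum_n\|f_n\|_\infty\|g_n\|_\infty:\ H=\sum_nf_n\otimes g_n\Bigr\},
$$
where the $f_n,g_n$ are bounded Borel functions. The kernels of finite norm form a Banach algebra $\mathcal A$ under pointwise multiplication (Varopoulos, 1967), and $\|H\|_\infty\le\|H\|_*$.

Let $p_\theta((s,u),(t,v))$ be the copula density of $\pi_\theta(\mu_s,\mu_t)$. The next result locates the first negative direction of this kernel.

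**Proposition 4 (Expansion).** *As $\theta\to0$,*
$$
p_\theta=1+\sum_{k,l=1}^r\mathsf M_{kl}\,e_k\otimes e_l+\theta^{r+1}(\chi\otimes\chi-\eta\otimes\eta)+\mathcal E,\qquad\|\mathcal E\|_*=O(\theta^{r+2}). \tag{5}
$$
*Here $\mathsf M=\mathsf M(\theta)$ is positive definite with norm $O(\theta)$, and the centered functions $e_k=e_k(\theta)$ satisfy $\|e_k-\overline{x^k}\|_\infty=O(\theta)$.*

Positive semidefiniteness alone does not produce a joint law, so we also need constructions. Consider symmetric kernels $H\in\mathcal A$ that are centered in each argument. Call $H$ *realizable* if some law on $[0,1]^K$ has the bivariate densities $1+H((i/K,\cdot),(j/K,\cdot))$ for all $i\ne j$. Put
$$
\gamma_K(H)=\inf\{c>0:H/c\text{ is realizable}\}.
$$
Zero is realizable, and so are countable mixtures of realizable kernels. Hence $\gamma_K$ is sublinear, and $\gamma_K(H)<1$ implies that $H$ is realizable.

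**Proposition 5 (Realization).** *For $H$ as above and bounded centered $f$:*

*(i) $\gamma_K(f\otimes f)\le\|f\|_\infty^2$;*

*(ii) $\gamma_K(H)\le8K\|H\|_*$;*

*(iii) if $f$ is continuous, then $\limsup_{K\to\infty}\gamma_K(-f\otimes f)/K\le\|f\|_2^2$.*

Propositions 3–5 are proved in Appendix A.2.

*Proof of Theorem 3.* Since $\theta/\rho\to1$ as $\rho\to0$, we may argue with $\theta$.

(i) Diagonalize $\mathsf M$ and apply Proposition 5 to each term of (5). The remainder $\mathcal E$ is symmetric and centered in each argument, because $p_\theta-1$ and the other terms are. For small $\theta$ we obtain
$$
\gamma_K(p_\theta-1)\le C\theta+K\theta^{r+1}\bigl(\lambda+o(1)+C\theta\bigr),
$$
where $o(1)$ refers to $K\to\infty$ and does not depend on $\theta$. For large $K$, the right side is less than one throughout the range in (i). Applying the quantile functions to the resulting ranks gives the required outcomes.

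(ii) Let $\theta_n\in(0,\infty)$ be coherent on $D_{K_n}$, with $K_n\to\infty$. It suffices to show that $\limsup\lambda K_n\theta_n^{r+1}\le1$. We first show that $\theta_n\to0$.

Suppose a subsequence tends to $\theta\in(0,\infty)$. Proposition 1 then shows that $L_{s,t,\theta}$ divides $L_{s,s,\theta}$ for all $s,t$. By the proof of Theorem 1, $(\mu_t)$ is a location family, a contradiction.

Suppose a subsequence tends to infinity. Apply Proposition 3 to $m$ grid doses tending to $s$ and $m$ others tending to $t$. This gives
$$
m(q_s+q_t)^2\ge(2m-1)(q_s^2+q_t^2).
$$
Letting $m\to\infty$ yields $q_s=q_t$ for all $s,t$, which is the same contradiction.

So $\theta_n\to0$. Drop the index $n$, and put
$$
\langle f,g\rangle_K=\frac1K\sum_{t\in D_K}\int_0^1f(t,u)g(t,u)\,du .
$$
Let $f$ be the residual of $\eta$ after projection onto $e_1,\dots,e_r$ in this inner product. The Gram matrix of the $e_k$ has a nonsingular limit, and $\langle\eta,e_k\rangle_K\to0$ because $\eta\perp V$. Hence $f$ is centered and converges to $\eta$ uniformly.

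Let $U_t$ be the rank of $Y_t$. By (5),
$$
\begin{aligned}
0\le\mathbb E\Bigl(\frac1K\sum_{t\in D_K}f(t,U_t)\Bigr)^2
&=\frac{\langle f,f\rangle_K+O(\theta)}K+\theta^{r+1}\bigl(\langle f,\chi\rangle_K^2-\langle f,\eta\rangle_K^2+O(\theta)\bigr)\\
&=\frac{\lambda+o(1)}K-\theta^{r+1}\bigl(\lambda^2+o(1)\bigr).
\end{aligned}
$$
The term $O(\theta)/K$ removes the diagonal $s=t$ from the double sum of $p_\theta-1$. It follows that $\lambda K\theta^{r+1}\le1+o(1)$. ∎

## 5 Application to Causal Inference

Liang's identification theorem assumes that the marginals have positive densities on one compact set. Two members of a location–scale family with the same compact support are equal. Under that assumption, Theorem 1 therefore leaves only dose–response experiments in which the dose has no effect on the outcome distribution.

With finitely many doses, a coherent sensitivity analysis collapses toward its two endpoints.

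**Corollary 1 (Coherent TEDs).** *In the setting of Theorem 3, let a common $\rho<1$ be coherent on $D_K$. Then, uniformly over such $\rho$ and distinct $s,t\in D_K$, the law of $Y_t-Y_s$ is within $O(K^{-1/(r+1)})$ in total variation of its law under independence.*

*Proof.* Combine Theorem 3(ii) with $\|p_\theta-1\|_\infty=O(\theta)$. ∎

Standardizing each arm does not remove the problem outside location–scale families. Theorem 3 then applies to the standardized laws, with $r\ge3$.

Sensitivity models based on a fixed parametric copula, as in He and Li (2026), can behave quite differently. A Gaussian copula with any common nonnegative correlation is coherent for all marginals. The obstruction arises because the Bregman–Sinkhorn copula changes with the marginals.

Theorems 1 and 2 require the stickiness to stay away from $0$ and $1$. They do not decide coherence when $\rho(s,t)\to1$ as the doses merge, and they do not cover unbounded outcomes.

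## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14.

Boissard, E., Le Gouic, T. and Loubes, J.-M. (2015). Distribution's template estimate with Wasserstein metrics. *Bernoulli* 21.

Conforti, G. and Tamanini, L. (2021). A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.* 280.

Costa, B. and Gunsilius, F. (2026). Partial identification with entropy regularized optimal transport. arXiv:2609.40156.

Dance, H. and Bloem-Reddy, B. (2024). Counterfactual cocycles: a framework for robust and coherent counterfactual transports. arXiv:2405.13844.

Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A. and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.

Gao, Z., Ge, S. and Qian, J. (2025). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. *AISTATS*.

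He, P. and Li, F. (2026). Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.

Janati, H., Muzellec, B., Peyré, G. and Cuturi, M. (2020). Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*.

Joe, H. (1997). *Multivariate Models and Dependence Concepts*. Chapman & Hall.

Langer, R. E. (1931). On the zeros of exponential sums and integrals. *Bull. Amer. Math. Soc.* 37.

Li, C. T. and Anantharam, V. (2019). Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

Liang, T. (2026). Nonparametric point identification of treatment effect distributions via rank stickiness. arXiv:2604.21548.

McKay, M. D., Beckman, R. J. and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics* 21.

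Nutz, M. (2021). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.

Pal, S. (2024). On the difference between entropic cost and the optimal transport cost. *Ann. Appl. Probab.* 34.

Varopoulos, N. Th. (1967). Tensor algebras and harmonic analysis. *Acta Math.* 119.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory Probab. Appl.* 7.

## A Proofs

### A.1 Proofs for Section 3

*Proof of Theorem 2.* Suppose that coherent assignments with values in $J$ exist for infinitely many $K$. For each $n$, divide $J$ into $n$ equal intervals. By Ramsey's theorem, a sufficiently fine one of these grids contains $n^2+1$ doses in $[0,1/n]$ whose mutual parameters all lie in one interval. Along a subsequence, these intervals shrink to a point $\theta_0\in J$. Put $A=L_{0,0,\theta_0}$.

Fix $t\in[0,1]$, and let $t^n$ be a nearest grid dose. By the pigeonhole principle, $n$ of the selected doses other than $t^n$ have their parameters with $t^n$ in one interval. Along a further subsequence, these intervals shrink to some $\vartheta(t)\in J$. By Proposition 1, $L_{0,t,\vartheta(t)}$ divides $A$. The function $A$ is the same for every $t$.

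The standardized law of $Y_t$ is continuous and nonconstant in $t$, so it takes infinitely many values. Choose doses $t_j$ with pairwise distinct standardized laws such that $(t_j,\vartheta(t_j))$ converges. By Lemma 1 below, the functions $L_{0,t_j,\vartheta(t_j)}$ eventually have the same zeros, with multiplicity. Proposition 2 then makes their standardized laws equal, a contradiction. ∎

### A.2 Proofs for Section 4

*Proof of Proposition 3.* Let $U_1,\dots,U_k$ be the ranks. For $w\in C^1[0,1]$ and real $c_i$ with $\sum_ic_i=0$,
$$
\sum_{i\ne j}c_ic_j\bigl(w(U_i)-w(U_j)\bigr)^2=-2\Bigl(\sum_ic_iw(U_i)\Bigr)^2\le0 .
$$
Take expectations, multiply by $\theta_n$, and apply Lemma 2 below. This gives
$$
\int_0^1w'(u)^2\sum_{i\ne j}\frac{c_ic_j}{q_{t_i}(u)q_{t_j}(u)}\,du\le0 .
$$
Since $w$ is arbitrary, the continuous sum in the integrand is nonpositive at every $u$.

Fix $u$, and write $q=(q_{t_i}(u))_i$ and $z_i=c_i/q_i$. We have shown that $(\mathbf 1\cdot z)^2\le|z|^2$ for all $z\perp q$. So the projection of $\mathbf 1$ onto $q^\perp$ has squared length $k-(\mathbf 1\cdot q)^2/|q|^2\le1$, which is (4). ∎

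*Proof of Proposition 4.* By equivariance we may center all the marginals. Inside kernels we write $x=x(s,u)$ and $y=x(t,v)$. Errors are measured in $\|\cdot\|_*$ for kernels and in $\|\cdot\|_\infty$ for functions.

Let $E_1$ and $E_2$ integrate out $u$ and $v$. Put $\mathsf D=(I-E_1)(I-E_2)$ and $\mathsf P=I-\mathsf D$. These are bounded projections on $\mathcal A$. The range of $\mathsf P$ consists of the kernels that, for each $(s,t)$, are a function of $u$ plus a function of $v$.

**Step 1: solving all the Sinkhorn systems together.** The map
$$
(\theta,h)\mapsto\mathsf Pe^{\theta xy-h}-1
$$
is smooth from $\mathbb R\times\mathsf P\mathcal A$ to $\mathsf P\mathcal A$ and vanishes at $(0,0)$. Its derivatives there are $-I$ in $h$ and $\mathsf P(xy)=0$ in $\theta$. The implicit function theorem gives a zero $h=O(\theta^2)$, which is symmetric by local uniqueness.

The kernel $p=e^{\theta xy-h}$ satisfies $E_1p=E_2p=1$. By uniqueness of the plan, $p=p_\theta$.

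**Step 2: a reference kernel.** Let $a(x)a(y)e^{\theta xy}$ be the density of $\pi_\theta(\mu_0,\mu_0)$. Extend $a$ to $\mathbb R$ by
$$
a(z)=1/G_\theta(\theta z),\qquad G_\theta(w)=\int e^{wz}a(z)\,d\mu_0(z).
$$
By Step 1, $a=1+O(\theta^2)$ on the support of $\mu_0$. Hence $G_\theta=G_0+O(\theta^2)$ locally uniformly on $\mathbb C$, where $G_0(w)=1+O(w^2)$ is the moment generating function of $\mu_0$. So $a=1+O(\theta^2)$ on bounded sets, and the kernel
$$
p^\circ=a(x)a(y)e^{\theta xy}\in\mathcal A
$$
equals $1+\theta xy+O(\theta^2)$.

Near $w=0$, expand $e^{xw}/G_\theta(w)=\sum_kB_{k,\theta}(x)w^k/k!$. Cauchy's estimates give $\|B_{k,\theta}(x)\|_\infty/k!\le C^{k+1}$ and $B_{r,\theta}=B+O(\theta^2)$. Here $B=B_{r,0}$ is a monic polynomial of degree $r$ with $\int B\,d\mu_0=0$. Substituting $w=\theta y$ gives
$$
E_2p^\circ=a(x)\sum_k\frac{\theta^k}{k!}B_{k,\theta}(x)\,m_k(t).
$$
This equals $1$ at $t=0$, by the definition of $a$. Put $\Delta(t)=m_r(t)-m_r(0)$. Since the lower moments are constant,
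$$
E_2p^\circ=1+\frac{\theta^r}{r!}B(x)\Delta(t)+O(\theta^{r+1}),\qquad E_1B(x)=\Delta(s).
$$
Together with the symmetric formula for $E_1p^\circ$, this yields
$$
R:=\mathsf Pp^\circ-1=\frac{\theta^r}{r!}\bigl[B(x)\Delta(t)+\Delta(s)B(y)-\Delta(s)\Delta(t)\bigr]+O(\theta^{r+1}). \tag{6}
$$

**Step 3: comparison.** We have $p=p^\circ e^{-g}$ with $g\in\mathsf P\mathcal A$ and $g=O(\theta^2)$. Therefore
$$
p=p^\circ-g-\theta xy\,g+O(\theta^2\|g\|_*).
$$
Applying $\mathsf P$ gives $g=R+O(\theta\|g\|_*)$. Hence $g=O(\theta^r)$ and $g=R+O(\theta^{r+1})$. Applying $\mathsf D$, which annihilates $g$, now gives
$$
p-1=\mathsf Dp^\circ-\theta\,\mathsf D(xyR)+O(\theta^{r+2}). \tag{7}
$$

**Step 4: completing squares.** Put $b_k=\overline{a(x)x^k}$, so that $b_k=\overline{x^k}+O(\theta^2)$ for each $k$. Then
$$
\mathsf Dp^\circ=\sum_{k\ge0}\frac{\theta^k}{k!}\,b_k\otimes b_k .
$$
Centering the identity $a(x)G_\theta(\theta x)=1$ shows that $b_0=-\sum_{k=1}^r\tau_kb_k+O(\theta^{r+1})$, with scalars $\tau_k=O(\theta^k)$. Set
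$$
\mathsf M=\operatorname{diag}(\theta^k/k!)_{k=1}^r+\tau\tau^\top .
$$
This matrix is positive definite, with $\|\mathsf M\|=O(\theta)$ and $\|\mathsf M^{-1}\|=O(\theta^{-r})$. By (6) and (7),
$$
p-1=\sum_{k,l=1}^r\mathsf M_{kl}\,b_k\otimes b_l+\theta^{r+1}W+O(\theta^{r+2}),
$$
where, writing $\Delta x$ for the function $\Delta(t)x(t,u)$,
$$
W=\frac{\overline{x^{r+1}}\otimes\overline{x^{r+1}}}{(r+1)!}-\frac{\overline{xB(x)}\otimes\Delta x+\Delta x\otimes\overline{xB(x)}-\Delta x\otimes\Delta x}{r!}.
$$
Modulo $V$, the function $\Delta x$ equals $\xi$, and both $\overline{xB(x)}$ and $\overline{x^{r+1}}$ equal $\zeta+(r+1)\xi$. After these substitutions the mixed terms in $\zeta$ and $\xi$ cancel. The coefficient of $\xi\otimes\xi$ is
$$
\frac{(r+1)-2(r+1)+1}{r!}=-\frac1{(r-1)!}.
$$
By (3), there are therefore fixed bounded centered functions $w_k$ such that
$$
W=\chi\otimes\chi-\eta\otimes\eta+\sum_{k=1}^r\bigl(\overline{x^k}\otimes w_k+w_k\otimes\overline{x^k}\bigr).
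$$
Replacing $\overline{x^k}$ by $b_k$ here changes $\theta^{r+1}W$ by $O(\theta^{r+3})$. Finally, put $e=b+\theta^{r+1}\mathsf M^{-1}w=b+O(\theta)$. Completing the square absorbs the last sum, with error $O(\theta^{2r+2}\|\mathsf M^{-1}\|)=O(\theta^{r+2})$. This proves (5). ∎

*Proof of Proposition 5.* (i) Assume $\|f\|_\infty\le1$, and let $S_1,\dots,S_K$ be random signs with mean zero. Given the signs, draw the ranks independently with densities $1+S_if(i/K,\cdot)$. The bivariate densities are $1+\mathbb E[S_iS_j]\,f\otimes f$. Taking all the signs equal proves (i).

(ii) Now take the first $K$ entries of a uniformly random balanced sign vector of length $K$ or $K+1$, whichever is even. Then $\mathbb E[S_iS_j]$ is a constant that is at most $-1/K$. Hence $\gamma_K(-f\otimes f)\le K\|f\|_\infty^2$.

Write $H=\sum_nf_n\otimes g_n$ with $\|f_n\|_\infty=\|g_n\|_\infty=c_n$. Centering and symmetrizing give
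$$
H=\sum_n\bigl(f_n^+\otimes f_n^+-f_n^-\otimes f_n^-\bigr),\qquad f_n^\pm=\tfrac12(\bar f_n\pm\bar g_n),\qquad\|f_n^\pm\|_\infty\le2c_n .
$$
So $\gamma_K(H)\le4(K+1)\sum_nc_n^2$. Taking the infimum over representations proves (ii).

(iii) We use stratified sampling in the manner of McKay et al. (1979). Divide both the dose interval and the rank interval into $N$ equal cells. Let $\Pi$ be the kernel of the orthogonal projection onto the centered functions that are constant on the $N^2$ product cells:
$$
\Pi=N\,\mathbf 1\{s,t\text{ share a cell}\}\,\bigl(N\,\mathbf 1\{u,v\text{ share a cell}\}-1\bigr).
$$
Let $n$ be the least multiple of $N$ exceeding $K/N+1$. For each dose cell, take a separate urn containing $n/N$ copies of each rank cell. Assign rank cells to its grid doses by drawing without replacement. Then draw the ranks independently and uniformly within their assigned cells.

The resulting bivariate densities are $1-\Pi/(N(n-1))$. Thus $\gamma_K(-\Pi)\le K+O(1)$ for fixed $N$.

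Let $f_N=\Pi f$. The kernel $\|f_N\|_2^2\,\Pi-f_N\otimes f_N$ is a finite sum of terms $g\otimes g$, with $g$ bounded, centered and independent of $K$. By (i) and (ii),
$$
\gamma_K(-f\otimes f)\le K\|f_N\|_2^2+O(1)+8K\|f\otimes f-f_N\otimes f_N\|_* .
$$
Divide by $K$ and let $K\to\infty$. Then let $N\to\infty$, noting that $f_N\to f$ uniformly. ∎

### A.3 Proofs of Auxiliary Lemmas

The first lemma uses the classical location of the zeros of exponential integrals (see Langer, 1931), which we need in a uniform form.

**Lemma 1 (Divisors are isolated).** *Let Assumption 2 hold, let $A=L_{0,0,\theta_0}$, and let $(t_n,\theta_n)\to(t,\theta)$ with $\theta\in(0,\infty)$. If each $L_n=L_{0,t_n,\theta_n}$ divides $A$, then for all large $n$ it has the same zeros as $L=L_{0,t,\theta}$, with multiplicity.*

*Proof.* We have $L_n\to L$ locally uniformly, and the zeros of each $L_n$ lie in the discrete zero set of $A$. By Hurwitz's theorem, so do those of $L$, and the claim holds on any fixed disc for large $n$. It remains to treat the far zeros.

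After an affine change of the integration variable in (1), each of $A$, $L$ and $L_n$ has the form
$$
e^{cz}\int_0^1e^{\ell zy}g(y)\,dy,\qquad \ell>0,\quad g\in C^1[0,1],\quad g>0 .
$$
Denote the parameters by $(\ell_A,g_A)$, $(\ell_L,g_L)$ and $(\ell_n,g_n)$. Assumption 2 and the formula for $1/\beta$ in (1) give $\ell_n\to\ell_L$ and $g_n\to g_L$ in $C^1$.

With $w=\ell z$, integration by parts gives
$$
w\int_0^1e^{wy}g(y)\,dy=g(1)e^w-g(0)-\int_0^1e^{wy}g'(y)\,dy .
$$
The last integral is $o(\max\{1,|e^w|\})$ as $|w|\to\infty$, uniformly over our functions. To see this, approximate the compact family of derivatives $g'$ uniformly by finitely many $C^1$ functions, and integrate by parts again.

Fix $\delta\in(0,1)$. Outside the discs of radius $\delta$ about the points
$$
w_k=\log\frac{g(0)}{g(1)}+2\pi ik,\qquad k\in\mathbb Z,
$$
we have $|g(1)e^w-g(0)|\ge c_\delta\max\{1,|e^w|\}$. By Rouché's theorem, beyond a radius that does not depend on $n$, all zeros lie in these discs, and each disc contains exactly one zero, which is simple.

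Since $\delta$ is arbitrary, differences of consecutive far zeros of a fixed $L_n$ tend to $2\pi i/\ell_n$. These are differences of far zeros of $A$, so they also approach $2\pi i\mathbb Z/\ell_A$. Hence $\ell_A/\ell_n$ is an integer, and $\ell_n=\ell_L$ for all large $n$.

The same description shows that distinct zeros of $A$ are separated by some distance $d_A>0$. Choose $\delta$ with $3\delta/\ell_L<d_A$. For large $n$, the centers $w_k$ for $g_n$ and $g_L$ differ by less than $\delta$, uniformly in $k$. Corresponding far zeros of $L_n$ and $L$ are then less than $d_A$ apart. Both are zeros of $A$, so they coincide. ∎

The second lemma rests on the small-regularization expansion of the entropic cost (Conforti and Tamanini, 2021; Pal, 2024). We prove the version needed here, in which the marginals vary.

**Lemma 2 (Rank fluctuations).** *Let Assumption 2 hold, and let $s_n\to s$, $t_n\to t$ and $\theta_n\to\infty$. If $(U,U')$ are the ranks under $\pi_{\theta_n}(\mu_{s_n},\mu_{t_n})$, then for every $w\in C^1[0,1]$,*
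$$
\theta_n\,\mathbb E\bigl(w(U)-w(U')\bigr)^2\to\int_0^1\frac{w'(u)^2}{q_s(u)q_t(u)}\,du .
$$

*Proof.* For positive continuous $\kappa$ on $[0,1]^2$, define
$$
\mathcal V_n(\kappa)=\min_C\Bigl\{\frac{\theta_n}2\int\kappa(u,v)(u-v)^2\,dC+\mathsf{KL}(C\mid\mathrm{Leb})\Bigr\}-\frac12\log\frac{\theta_n}{2\pi},
$$
where $C$ ranges over laws with uniform marginals. We claim that, whenever $\kappa_n\to\kappa$ uniformly,
$$
\mathcal V_n(\kappa_n)\to\frac12\int_0^1\log\kappa(u,u)\,du. \tag{8}
$$

For the lower bound, drop the second marginal constraint. The Gibbs variational principle gives
$$
\mathcal V_n(\kappa_n)\ge-\int_0^1\log\Bigl(\sqrt{\tfrac{\theta_n}{2\pi}}\int_0^1e^{-\theta_n\kappa_n(u,v)(u-v)^2/2}\,dv\Bigr)du .
$$
The argument of the logarithm is uniformly bounded above, and it tends to $\kappa(u,u)^{-1/2}$ for $u\in(0,1)$. Fatou's lemma gives the lower bound in (8).

For the upper bound, partition $[0,1]$ into finitely many intervals $I$. Put $\kappa_I=\max_{I\times I}\kappa$ and $\sigma_I=(\theta_n\kappa_I)^{-1/2}$. Let $U$ be uniform and let $Z$ be an independent standard normal variable, with density $\varphi$. On $\{U\in I\}$, obtain $U'$ by folding $U+\sigma_IZ$ into $I$ by reflection at its endpoints.

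Then $U'$ is uniform and $|U-U'|\le\sigma_I|Z|$, so the cost term is at most $1/2+o(1)$. Let $c$ be the density of $(U,U')$. By the method of images, $\sigma_Ic(U,U')$ is uniformly bounded and tends to $\varphi(Z)$ almost surely. The reverse Fatou lemma therefore gives
$$
\mathsf{KL}(C\mid\mathrm{Leb})\le\frac12\log\frac{\theta_n}{2\pi}+\frac12\sum_I|I|\log\kappa_I-\frac12+o(1).
$$
Refining the partition proves (8).

Now define $\kappa_n$ by
$$
\tfrac12\kappa_n(u,v)(u-v)^2=\int_v^u\!\int_v^{a}q_{s_n}(a)\,q_{t_n}(b)\,db\,da .
$$
These functions are positive and continuous, and they converge uniformly to a positive limit with $\kappa(u,u)=q_s(u)q_t(u)$. The right side differs from $-Q_{s_n}(u)Q_{t_n}(v)$ by a function of $u$ plus a function of $v$. So the minimizer for $\mathcal V_n(\kappa_n)$ is the law of the ranks in the statement.

Let $\omega(u,v)=\bigl((w(u)-w(v))/(u-v)\bigr)^2$, extended continuously to the diagonal. Using that minimizer as a competitor gives, for small $\delta$ of either sign,
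$$
\mathcal V_n(\kappa_n+2\delta\omega)-\mathcal V_n(\kappa_n)\le\delta\,\theta_n\,\mathbb E\bigl(w(U)-w(U')\bigr)^2 .
$$
By (8), the left side tends to $\frac12\int_0^1\log\bigl(1+2\delta w'^2/(q_sq_t)\bigr)\,du$. Dividing by $\delta$ and letting $\delta\to0$ from each side gives matching lower and upper limits. ∎
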